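# Degenerate times in the maximum principle for fractional evolution equations: the critical order 2/3 for chattering of internal controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Pontryagin maximum principle gives no information at a time at which the adjoint state vanishes on the control region $\omega$. We determine when such times can accumulate for time-fractional diffusion of order $\alpha\in(0,1)$ in a smooth bounded domain. We consider the homogeneous adjoint equation with a bounded time-dependent potential and a terminal datum that is not identically zero on $\omega$. If $\alpha\ge2/3$, the adjoint state vanishes on $\omega$ at only finitely many times, always to finite order. If $\alpha<2/3$ and $\omega$ is not dense, there are a real continuous potential and a smooth datum for which it vanishes on $\omega$ at infinitely many times. If $\omega$ is the whole domain, finiteness holds for every $\alpha$, and it extends to Banach spaces under a resolvent condition. Consequently, for semilinear problems with a terminal cost and finitely many endpoint constraints, optimal controls cannot reverse their sign on $\omega$ infinitely often when $\alpha\ge 2/3$, provided the cost gradient and the constraints are linearly independent on $\omega$. For $\alpha<2/3$ and $\omega$ not dense, they can.

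## 1. Introduction

Let $O\subset\mathbb R^d$ be a smooth bounded domain and let $\omega\subset O$ be nonempty and open. Consider the Caputo equation of order $\alpha\in(0,1)$

$$
{}^{\mathrm C}\mathrm D^\alpha_{0+}x-\Delta x=f(t,w,x)+1_\omega v\ \text{ in }(0,T)\times O,\qquad x|_{\partial O}=0,\qquad x(0)=x_0, \tag{1.1}
$$

and the problem with finitely many endpoint constraints

$$
\textbf{(P)}\qquad \text{minimize } m(x(T))\ \text{ subject to (1.1)},\quad v(t)\in\mathsf U,\quad \langle x(T),g_i\rangle=\beta_i\ \ (i\in\mathcal I).
$$

By the maximum principle, an optimal pair $(\bar x,\bar v)$ satisfies

$$
\int_\omega p(t)\bar v(t)\,dw=\max_{v\in\mathsf U}\int_\omega p(t)v\,dw\quad\text{for a.e. }t. \tag{1.2}
$$

Here $p$ solves the right Riemann–Liouville (RL) equation

$$
{}^{\mathrm{RL}}\mathrm D^\alpha_{T-}p-\Delta p=Vp,\qquad p|_{\partial O}=0,\qquad \mathrm I^{1-\alpha}_{T-}p(T)=\varphi, \tag{1.3}
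$$

with $V=\partial_xf(t,w,\bar x)$. Condition (1.2) is void on the set of *degenerate times*

$$
Z=\{t\in[0,T):\ p(t)=0\text{ a.e. on }\omega\}.
$$

The goal of this paper is to decide when $Z$ is finite.

Fractional maximum principles with endpoint constraints were obtained by Bergounioux and Bourdin [3] in finite dimensions and by Oh and Moon [10] for evolution equations. Oh and Moon apply theirs to a semilinear diffusion equation and read off a bang-bang formula [10, Proposition 4.1]. Their nontriviality condition concerns the endpoint multipliers, and the formula is silent where the switching function vanishes. For the heat equation this causes no difficulty in time: if $\varphi\ne0$, then $Z$ is empty for every bounded $V$ [11]. With memory, a nonzero solution can vanish at one time and then reappear, as Cong and Tuan showed for Caputo systems in the plane [5].

For time-independent coefficients, solutions are analytic in time, and unique continuation and backward uniqueness are known [4, 12]. This does not cover semilinear problems, where $V$ depends on time through $\bar x$. Lin and Nakamura [9] allow time-dependent lower-order terms, but their solutions have zero initial data and vanish on a whole cylinder $(0,T)\times\omega$. Kian, Liu and Yamamoto [8] use memory to extend vanishing on a time interval to the entire past. Banerjee and Garofalo [2] prove strong unique continuation for the different operator $(\partial_t-\Delta)^s$. We know of no earlier result that bounds the order of vanishing in time, or the number of degenerate times, for (1.3) with merely bounded $V$.

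The main contributions are as follows.

(a) If $\alpha\ge2/3$, $V$ is bounded and $\varphi|_\omega\ne0$, then $Z$ is finite and all its points have finite order (Theorem 3.1).

(b) If $\alpha<2/3$ and $\omega$ is not dense, this fails for some real continuous $V$ (Theorem 3.2).

(c) If $\omega=O$, finiteness holds for all $\alpha$. This is an abstract result for operators satisfying Assumption 1 (Theorem 3.3).

(d) For $\omega$ not dense, and under an independence condition on the terminal data, $2/3$ is the exact threshold for chattering in **(P)** (Theorem 4.2).

The value $2/3$ comes from comparing two exponents. A signal that crosses a fixed distance in time $t$ is damped by about $\exp(-t^{-\kappa})$, where $\kappa=\alpha/(2-\alpha)$. At a zero of infinite order, the past of the solution gives a measure on a half-line whose moments all vanish. Such a measure can decay like $\exp(-s^{\kappa})$ exactly when $\kappa<1/2$, that is, when $\alpha<2/3$.

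Three classical ideas enter the proofs. Subtracting a Taylor polynomial from a fundamental solution is due to Sawyer [13] and Jerison and Kenig [7]. The exponent $1/2$ belongs to the theory of the Stieltjes moment problem [14]. Absorbing a source into a potential where the solution dominates it is the device behind the non-uniqueness examples of Pliś and Cohen [6, Section 13.6].

Section 2 fixes the setting, Section 3 states the results, and Section 4 applies them to **(P)**. The proofs are in Sections 5 and 6, with technical lemmas in Appendices A and B.

## 2. Notation and problem statement

### 2.1. Notation

The letters $C,c$ denote positive constants that may change. We write $K*g(t)=\int_0^tK(t-s)g(s)\,ds$, and $\mathrm I^\alpha$ is convolution with $t^{\alpha-1}/\Gamma(\alpha)$. Real spaces are complexified when resolvents are used, and $R(z)=(z+A)^{-1}$.

**Assumption 1.** *$A$ is a closed, densely defined operator in a Banach space $\mathsf X$, and $\|R(z)\|\le C/|z|$ for $z\neq0$, $|\arg z|\le\pi\alpha$.*

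For every $\alpha$, this holds for nonnegative self-adjoint operators, for the Dirichlet operator $-\Delta$ on $L^q(O)$ with $1<q<\infty$, and for $A=0$. If $\alpha\le1/2$, it holds whenever $-A$ generates a bounded analytic semigroup.

Let $G$ be holomorphic on this sector with $\|G(z)\|\le B/|z|$. Cauchy's formula on a keyhole contour shows that $G(s^\alpha)$ is the Laplace transform of

$$
K(t)=\int_0^\infty e^{-\rho t}\,\Theta(\rho)\,d\rho,\qquad \Theta(\rho)=\frac{G(\rho^\alpha e^{-i\pi\alpha})-G(\rho^\alpha e^{i\pi\alpha})}{2\pi i}. \tag{2.1}
$$

Thus $K$ is holomorphic for $\operatorname{Re}t>0$, with $\|K(t)\|\le CB(\operatorname{Re}t)^{\alpha-1}$. Moreover $\|K^{(j)}(b)\|\le B\,\Gamma(j+1-\alpha)\,b^{\alpha-1-j}$. Hence, for $0<\vartheta\le\alpha$,

$$
\|K^{(j)}(b)\|\le CB\,j!\,(1+j)^{-\vartheta}\,b^{\vartheta-1-j},\qquad 0<b\le2,\ j\ge0. \tag{2.2}
$$

Let $\mathcal P$ be the kernel obtained from $G=R$, and let $\mathcal S=\mathrm I^{1-\alpha}\mathcal P$. Both are holomorphic for $\operatorname{Re}t>0$. As $t\downarrow0$, $\Gamma(\alpha)t^{1-\alpha}\mathcal P(t)$ and $\mathcal S(t)$ converge strongly to the identity. The mild solution of the Caputo equation with datum $x_0$ and source $h$ is $\mathcal S x_0+\mathcal P*h$; see [1].

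### 2.2. Problem statement

Except in Theorem 3.3, $A=-\Delta$ with Dirichlet conditions on the bounded, connected, smooth open set $O$.

**Assumption 2.** *The function $f$ is measurable and $C^1$ in $x$, and $f(\cdot,\cdot,0)$ and $\partial_xf$ are bounded. Moreover $m\in C^1(L^2(O))$ and $x_0,g_i\in L^2(O)$, and $\mathcal I$ is finite or empty. The set $\mathsf U$ is one of*

$$
\mathsf U_2=\{v:\|v\|_{L^2(\omega)}\le1\},\qquad \mathsf U_\infty=\{v:|v|\le1\text{ a.e. on }\omega\}.
$$

For $V\in L^\infty((0,T)\times O)$ and $\varphi\in L^2(O)$, the solution of (1.3) is $p(t)=y(T-t)$, where

$$
y(t)=\mathcal P(t)\varphi+\mathcal P*(\tilde Vy)(t),\qquad \tilde V(t)=V(T-t). \tag{2.3}
$$

Picard iteration gives a unique solution with $t^{1-\alpha}y\in C([0,T];L^2(O))$. It satisfies

$$
\Gamma(\alpha)t^{1-\alpha}y(t)\to\varphi\quad\text{in }L^2(O)\text{ as }t\downarrow0. \tag{2.4}
$$

## 3. Statement of main results

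**Theorem 3.1.** *Let $2/3\le\alpha<1$, $V\in L^\infty((0,T)\times O)$ and $\varphi\in L^2(O)$. For each $\tau\in[0,T)$, one of the following holds.*

*(i) There are an integer $k\ge0$ and a nonzero $\psi\in L^2_{\rm loc}(\omega)$ such that $(t-\tau)^{-k}p(t)\to\psi$ in $L^2_{\rm loc}(\omega)$ as $t\to\tau$.*

*(ii) $p=0$ on $[\tau,T)\times\omega$, and $\varphi=0$ on $\omega$.*

*In particular, if $\varphi|_\omega\ne0$, then $Z$ is finite.*

**Theorem 3.2.** *Let $0<\alpha<2/3$, $O\setminus\overline\omega\ne\emptyset$ and $\tau\in(0,T)$. There are real functions $V\in C([0,T]\times\overline O)$ and $\varphi\in C^\infty(\overline O)$, with $\varphi>0$ on $\omega$, such that every interval $(\tau,\tau+\delta)$ contains*

*(i) a point of $Z$;*

*(ii) a subinterval on which $p>0$ throughout $\omega$;*

*(iii) a subinterval on which $p<0$ throughout $\omega$.*

*Moreover, $\sup_\omega|p(t)|=O((t-\tau)^N)$ as $t\downarrow\tau$, for every $N$.*

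**Theorem 3.3.** *Let $0<\alpha<1$, let Assumption 1 hold, and let $0\ne\varphi\in\mathsf X$. Suppose that $y\in C((0,T];\mathsf X)$ satisfies either*

$$
y=\mathcal P\varphi+\mathcal P*h\ \text{ with } t^{1-\alpha}y \text{ bounded},\qquad\text{or}\qquad y=\mathcal S\varphi+\mathcal P*h\ \text{ with } y\text{ bounded},
$$

*where $h$ is strongly measurable and $|h(t)|\le M|y(t)|$. Then $y$ has finitely many zeros in $(0,T]$. At each zero $\tau$, the function $(t-\tau)^{-k}y(t)$ has a nonzero limit for some integer $k\ge1$.*

**Remark 3.1.** Theorem 3.3 has two direct consequences under Assumption 1.

(i) Two trajectories of a Lipschitz Caputo equation with different initial values meet only finitely often on a bounded interval. By [5], they can meet.

(ii) Consider the multipliers $(\mathsf p^0,\varphi_1,\varphi_2)\neq0$ and the mild adjoint state $P$ of [10, Theorem 3.1], with $\mathsf X$ separable and reflexive. If $\mathsf p^0=0$, the adjoint equation is homogeneous. Then $\varphi_2\ne0$, since otherwise $P$ and $\varphi_1$ would vanish. Theorem 3.3, applied to $A^*$, gives $(\mathsf p^0,P(t))\ne0$ for all but finitely many $t$.

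## 4. Application: optimal control of the fractional diffusion PDE

We first record the maximum principle in the form needed here. It is the standard multiplier rule for a convex control set; compare [10, Proposition 4.1].

**Lemma 4.1.** *Let Assumption 2 hold and let $(\bar x,\bar v)$ solve **(P)**. There are $\mathsf p^0\le0$ and $c_i\in\mathbb R$, not all zero, such that (1.2) holds with $\varphi=\mathsf p^0\nabla m(\bar x(T))+\sum_ic_ig_i$.*

*Proof.* For a control $v$, let $z_v$ solve $z_v=\mathcal P*(Vz_v+1_\omega(v-\bar v))$. On any finite-dimensional simplex of controls with vertex $\bar v$, the endpoint map is continuous. By dominated convergence and the singular Gronwall inequality, it is differentiable at $\bar v$ with derivative $z_v(T)$.

Consider the convex set of vectors

$$
\big(\langle\nabla m(\bar x(T)),z_v(T)\rangle+s,\ (\langle g_i,z_v(T)\rangle)_{i\in\mathcal I}\big),\qquad s\ge0.
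$$

If $0$ were an interior point, Brouwer's theorem would give a feasible control of smaller cost. A supporting hyperplane at $0$ therefore yields multipliers with $\langle\varphi,z_v(T)\rangle\le0$ for all $v$. By Fubini's theorem,

$$
\langle\varphi,z_v(T)\rangle=\int_0^T\!\!\int_\omega p\,(v-\bar v)\,dw\,dt. \tag{4.1}
$$

This gives (1.2). $\square$

We say that $v$ *chatters* if there is a monotone sequence of disjoint, nonempty open intervals $E_j\subset(0,T)$ with $(-1)^jv>0$ a.e. on $E_j\times\omega$. This is a distributed form of Fuller's phenomenon [15].

**Theorem 4.2.** *Let Assumption 2 hold.*

*(i) Suppose that $\alpha\ge2/3$ or $\omega=O$. Let $(\bar x,\bar v)$ solve **(P)**, and assume that the restrictions of $\nabla m(\bar x(T))$ and the $g_i$ to $\omega$ are linearly independent. Then $\bar v$ does not chatter. If $\mathsf U=\mathsf U_2$, then $\bar v$ agrees a.e. with a function that has norm one and is continuous in $L^2(\omega)$ outside a finite set of times.*

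*(ii) Suppose that $\alpha<2/3$ and $O\setminus\overline\omega\ne\emptyset$. There is a problem **(P)** with $f=V(t,w)x$, $V$ continuous, $m$ linear, $\nabla m|_\omega\neq0$ and $\mathcal I=\emptyset$, such that optimal controls exist and all of them chatter. This holds for both choices of $\mathsf U$.*

*Proof.* (i) Independence gives $\varphi|_\omega\ne0$, so $Z$ is finite by Theorem 3.1 or 3.3. For $\mathsf U_2$, (1.2) gives $\bar v=p/\|p\|_{L^2(\omega)}$ off $Z$, which proves the last assertion.

If $\bar v$ chatters, (1.2) gives $(-1)^jp\ge0$ on $E_j\times\omega$. The intervals $E_j$ converge from one side to some $\tau\in[0,T]$. The limit profile of $p$ at $\tau$ is then both nonnegative and nonpositive on $\omega$. This profile is $\psi$ if $\tau<T$, and $\varphi$ if $\tau=T$, by (2.4). Neither vanishes on $\omega$, a contradiction.

(ii) Take $V,\varphi$ from Theorem 3.2 and $m(x)=-\langle\varphi,x\rangle$. The problem is linear, so by (4.1) the optimal controls are exactly those satisfying (1.2). Such controls exist, and they have the sign of $p$ on the intervals in Theorem 3.2(ii) and (iii). $\square$

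## 5. Proof of Theorems 3.1 and 3.3

We work with $y(t)=p(T-t)$. The proof of Theorem 3.1 has four steps.

**Step 1.** We represent $y$ locally in space by kernels satisfying (2.2).

**Step 2.** We show that, at a given time, $y$ either has finite integer order on $\omega$ or is flat there.

**Step 3.** We quantify flatness.

**Step 4.** We conclude by Carleman's criterion.

Fix $\tau\in(0,T]$ and put $r=\min\{1,\tau/2\}$. Let $h=\tilde Vy$ on $(0,T)$ and $h=0$ afterwards, and continue $y$ by (2.3). Constants may depend on $\tau$ and the data, but not on $n$ or $\delta$.

### 5.1. Local representation

Let $D'\subset D\Subset\omega$ be open sets such that $D$ contains the $\delta$-neighborhood of $D'$, where $\delta\le1$. Choose $\chi_1,\chi\in C_c^\infty(D)$ with $\chi_1=1$ on $D'$ and $\chi=1$ near $\operatorname{supp}\chi_1$. We require their derivatives of order $j\le2$ to be bounded by $C\delta^{-j}$.

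We claim that $G(z)=\chi_1R(z)[A,\chi]$ extends to $L^2(O)$ with

$$
\|G(z)\|\le C\delta^{-2}|z|^{-1},\qquad|\arg z|\le\pi\alpha. \tag{5.1}
$$

The spectral theorem gives

$$
\|R\|\le C|z|^{-1},\qquad \|R\operatorname{div}\|\le C|z|^{-1/2},\qquad \|\nabla R\operatorname{div}\|\le C.
$$

We have $[A,\chi]u=u\Delta\chi-2\operatorname{div}(u\nabla\chi)$, and the first term satisfies (5.1). For $g=\operatorname{div}(u\nabla\chi)$ we have $\chi_1g=0$, so $\chi_1Rg=R[A,\chi_1]Rg$. Since $[A,\chi_1]u'=-\operatorname{div}(u'\nabla\chi_1)-\nabla\chi_1\cdot\nabla u'$, it follows that

$$
\|\chi_1Rg\|\le C\delta^{-2}\big(\|R\operatorname{div}\|^2+\|R\|\,\|\nabla R\operatorname{div}\|\big)\|u\|.
$$

This proves (5.1).

Let $K$ be the kernel (2.1) associated with $G$. The identity $\chi R=R\chi+R[A,\chi]R$ and the Laplace transform give

$$
\chi_1y=\chi_1\mathcal P\chi\varphi+\chi_1\mathcal P*(\chi h)+K*(1_Dy). \tag{5.2}
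$$

The first term, together with the integrals over $(0,\tau-r)$, is holomorphic and bounded by $C\delta^{-2}$ on the disc $|t-\tau|\le r/2$.

### 5.2. Finite order or flatness

Put $\vartheta=2/3\le\alpha$ and $\gamma_n=(n-\frac14)\vartheta$, so that $\operatorname{dist}(\gamma_n,\mathbb Z)\ge\vartheta/4$. Define

$$
a_n(D)=\sup_{0<|t-\tau|\le r}|t-\tau|^{-\gamma_n}\|y(t)\|_{L^2(D)}.
$$

Then $a_0(D)\le C$. Suppose that $a_{n-1}(D)<\infty$. We apply Lemma A.1 to the integrals over $(\tau-r,t)$ in (5.2), and Cauchy's estimates to the holomorphic part. This gives a polynomial $\Pi$ of degree less than $\gamma_n$ such that, for $|t-\tau|\le r/4$,

$$
\|y(t)-\Pi(t)\|_{L^2(D')}\le C\delta^{-2}\Big(\frac{\log(n+1)}{n^{\vartheta}}\,a_{n-1}(D)+C^n\Big)|t-\tau|^{\gamma_n}. \tag{5.3}
$$

Suppose that $a_n(D)=\infty$ for some $n$ and some $D\Subset\omega$, and take the least such $n$. Then (5.3) holds on every $D'\Subset\omega$, and $\Pi=O(|t-\tau|^{\gamma_{n-1}})$. The interval $(\gamma_{n-1},\gamma_n)$ contains at most one integer. Since $\Pi$ cannot vanish on every $D'$, there is such an integer $k$, and $\Pi=(t-\tau)^k\psi$ with $0\ne\psi\in L^2_{\rm loc}(\omega)$. This is alternative (i).

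From now on, assume that every $a_n(D)$ is finite. Then all the polynomials $\Pi$ vanish.

### 5.3. The rate of flatness

For $r/4\le|t-\tau|\le r$, we have $\|y(t)\|\le C^n|t-\tau|^{\gamma_n}$. Thus (5.3) gives

$$
a_n(D')\le C\delta^{-2}\Big(\frac{\log(n+1)}{n^{\vartheta}}\,a_{n-1}(D)+C^n\Big). \tag{5.4}
$$

Fix $D'\Subset\omega$ and $n$. Choose nested sets $\omega\Supset D_0\supset\dots\supset D_n=D'$ with spacing $\delta=c/n$. Put $x_j=a_j(D_j)$ and $B=Cn^2\log(n+1)$. Then $x_j\le Bj^{-2/3}x_{j-1}+BC^j$ for $j\le n$. Since $(j!)^{2/3}\le B^j$, iteration yields

$$
a_n(D')\le \frac{B^n}{(n!)^{2/3}}\,(x_0+nBC^n)\le\big(Cn^{4/3}\log(n+1)\big)^n. \tag{5.5}
$$

### 5.4. The moment problem

Let $\phi\in C_c^\infty(D')$, and put $g=\langle y,\Delta\phi\rangle+\langle h,\phi\rangle$. Testing (2.3) with $\phi$ gives

$$
\langle y(t),\phi\rangle=\frac1{\Gamma(\alpha)}\int_{[0,t)}(t-s)^{\alpha-1}d\mu(s),\qquad \mu=\langle\varphi,\phi\rangle\delta_0+g\,ds. \tag{5.6}
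$$

For $|s-\tau|\le r$, we have $|g(s)|\le Ca_n(D')|s-\tau|^{\gamma_n}$ for every $n$. By Lemma A.1, the right side of (5.6) has an asymptotic Taylor expansion at $\tau$. The left side is flat, so all coefficients vanish:

$$
\int_{[0,\tau)}(\tau-s)^{\alpha-1-j}\,d\mu(s)=0,\qquad j=0,1,2,\dots
$$

Push the measure $(\tau-s)^{\alpha-1}\mu$ forward by $s\mapsto1/(\tau-s)$. The positive and negative parts of the image are measures on $[0,\infty)$ with the same moments $m_j$. Using (5.5) with the least $n$ for which $\gamma_n\ge j+1$, so that $n=3j/2+O(1)$, we obtain

$$
m_j^{1/(2j)}\le Cj(\log j)^{3/4},\qquad j\ge2.
$$

Hence $\sum_j m_j^{-1/(2j)}=\infty$. By Carleman's criterion [14, Chapter 4], a positive measure on $[0,\infty)$ with this property is determined by its moments among positive measures on $[0,\infty)$. The two parts therefore coincide, and $\mu=0$ on $[0,\tau)$.

It follows that $\langle\varphi,\phi\rangle=0$ and $\langle y(t),\phi\rangle=0$ for $t\le\tau$. Since $D'$ and $\phi$ are arbitrary, this is alternative (ii).

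Finally, let $\varphi|_\omega\ne0$. Then (i) holds at every time, so $Z$ has no accumulation point in $[0,T)$. By (2.4), it does not accumulate at $T$. This proves Theorem 3.1. $\square$

### 5.5. Proof of Theorem 3.3

Take $\vartheta\le\alpha$ to be the reciprocal of an integer, and define $\gamma_n$ as above and $a_n$ with the norm of $\mathsf X$. Section 5.2 applies directly to the equation for $y$, without cutoffs. Thus either $y$ has finite integer order at $\tau$, or (5.4) holds without the factor $\delta^{-2}$.

In the second case, $n^{-\vartheta}\log(n+1)\to0$ implies $a_n\le C^n$. Letting $n\to\infty$ shows that $y=0$ near $\tau$.

Consequently, the set of points near which $y$ vanishes identically is open and closed in $(0,T]$. It is empty, because $\Gamma(\alpha)t^{1-\alpha}y(t)$, respectively $y(t)$, tends to $\varphi\ne0$ as $t\downarrow0$. The zeros are therefore isolated and stay away from $0$. $\square$

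## 6. Proof of Theorem 3.2

We again reverse time, and write $\tau$ for $T-\tau$. We construct $\varphi$ and a source $h$ such that $y=\mathcal P\varphi+\mathcal P*h$ has the required signs and $h/y$ is continuous.

**Step 1.** We place short time intervals, called windows, that accumulate at $\tau$.

**Step 2.** We show that memory can be cancelled at $\tau$ by very small sources in the windows. This needs a decay exponent $\nu<1/2$.

**Step 3.** We find a free solution that is of order one on a thin shell outside $\omega$ and small away from it.

**Step 4.** We emit pulses from the shell that make $y$ dominate those sources. This needs $\nu>\kappa$.

**Step 5.** We prescribe the values of $y$ on $\omega$ along a sequence of times, and define the potential.

### 6.1. Norms and windows

Fix $q>\max\{d,2\}$. Put $|u|_k=\|A^ku\|_{L^q(O)}$ for $k\ge-1$, and $\mathcal D=\bigcap_kD(A^k)$. Let $\Phi>0$ be the first Dirichlet eigenfunction. By Sobolev embedding and Hopf's lemma,

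$$
\|u/\Phi\|_{C(\overline O)}\le C|u|_1. \tag{6.1}
$$

All sources below are real and $\mathcal D$-valued. The density of $\mathcal P$ in (2.1) is

$$
\Theta(\rho)=\frac{\sin\pi\alpha}{\pi}\,\rho^\alpha R(z)R(\bar z),\qquad z=\rho^\alpha e^{i\pi\alpha}. \tag{6.2}
$$

In particular, $\|A^2\mathcal P(t)\|\le C(\operatorname{Re}t)^{-1-\alpha}$.

Since $\alpha<2/3$, we can fix $\nu$ with $\kappa=\alpha/(2-\alpha)<\nu<1/2$. Then fix $\ell$ with $\ell\nu\ge1$ and $(\ell+1)\kappa<\ell\nu$. Put $\eta=e^{-20}/6$, and for large $n$ define

$$
b_n=n^{-\ell},\quad s_n=\tau-b_n,\quad r_n=s_{n+1}-s_n,\quad J_n=[s_n,s_{n+1}],\quad I_n=s_n+r_n[\eta,2\eta],
$$

$$
N_n=\lceil b_n^{-\nu}\rceil,\qquad M_n=\big\lceil N_n/\sqrt{\log n}\,\big\rceil,\qquad W(t)=\exp\big(-(\tau-t)^{-\nu}\big).
$$

The intervals $I_n$ are the *windows*. We have $r_n\asymp b_n/n$, $N_n\ge n$, $r_n^{-\kappa}=o(N_n)$, and

$$
e^{-3N_n/2}\le W(t)\le e^{1-N_n}\qquad\text{for }s_n\le t\le\tau-b_n/2. \tag{6.3}
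$$

An *$n$-block* is a source $g$, bounded in each norm and supported in $J_n$, with $\int t^jg\,dt=0$ for $0\le j<M_n$. After $J_n$, the function $\mathcal P*g$ extends holomorphically. Lemma B.2(ii) gives, for large $n$ and all $k$,

$$
\sup_{|t-\tau|<b_n/2}|\mathcal P*g(t)|_{k+2}\le\exp\big(-\tfrac12N_n\sqrt{\log n}\big)\sup|g|_k. \tag{6.4}
$$

For any fixed $C$, this factor is eventually smaller than $2^{-n}e^{-CN_n}$.

### 6.2. Cancelling memory from the windows

Call $F$ *admissible* on a disc centered at $\tau$ if it is $\mathcal D$-valued, holomorphic, bounded in each norm, and real on the real axis.

**Lemma 6.1.** *There is $C_1$ such that the following holds for all large $n$. If $F$ is admissible on $|t-\tau|<b_n/2$, there is a continuous source $\mathcal H_nF$, supported in the windows contained in $(\tau-b_n/2,\tau)$, such that for all $k$*

$$
|\mathcal H_nF|_k+|F+\mathcal P*\mathcal H_nF|_k\le e^{C_1N_n}W^{12}\sup|F|_{k+2}\quad\text{on }(\tau-b_n/2,\tau).
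$$

*Proof.* Let $n'$ be the first index with $s_{n'}>\tau-b_n/2$. For large $n$, we have $s_{n'}\le\tau-b_n/4$. Consider sources $u$ supported in $[s_{n'},\tau)$, with the norm $\|u\|=\sup|u|_k/W^{20}$.

For $i\ge n'$, Lemma B.2(i) gives a continuous $\tilde u_i$, supported in $I_i$, such that $g_i=\tilde u_i-u1_{J_i}$ is an $i$-block. Since $M_i=o(N_i)$,

$$
\sup|\tilde u_i|_k+\sup|g_i|_k\le e^{-(20-o(1))N_i}\|u\|.
$$

By (6.3), it follows that $|\tilde u_i|_k+|\mathcal P*g_i|_k\le2^{-i}W^{12}\|u\|$ up to the time $\tau-b_i/2$.

Let $u_i=\mathcal E_{b_i/2}(\mathcal P*g_i)$ be the source from Lemma B.1. By (6.4),

$$
|u_i|_k+|\mathcal P*(g_i+u_i)|_k\le2^{-i}W^{20}\|u\|\quad\text{on }(\tau-b_i/2,\tau).
$$

Define the linear maps $\mathcal Tu=\sum_i\tilde u_i$ and $\mathcal Ku=\sum_iu_i$. Then $\|\mathcal K\|\le1/2$, and $\sum_i(g_i+u_i)=\mathcal Tu-(1-\mathcal K)u$. Therefore

$$
|\mathcal Tu|_k+\big|\mathcal P*(\mathcal Tu-(1-\mathcal K)u)\big|_k\le W^{12}\|u\|.
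$$

Neither the maps nor the constants depend on $k$. Set $\mathcal H_nF=\mathcal T(1-\mathcal K)^{-1}\mathcal E_{b_n/2}F$. The estimate follows from Lemma B.1. $\square$

For an $n$-block $g$, put $g^*=\mathcal H_n(\mathcal P*g)$. By (6.4), for any fixed $C$ and large $n$,

$$
|g^*|_k+|\mathcal P*(g+g^*)|_k\le2^{-n}e^{-CN_n}W^{12}\sup|g|_k\quad\text{on }(\tau-b_n/2,\tau). \tag{6.5}
$$

### 6.3. The free solution

Fix a sphere $\Sigma\subset O\setminus\overline\omega$ (two points if $d=1$). Fix $\chi$ with $0\le\chi\le1$, $1-\chi\in C_c^\infty(O\setminus\overline\omega)$, and $\chi=0$ near $\Sigma$.

For small $\varepsilon$, let $\theta\ge0$ be a smooth radial bump of integral one, supported within distance $\varepsilon$ of $\Sigma$, with $|\theta|_1\le C\varepsilon^{-3}$. Spherical averages of the Newtonian kernel are bounded near $\Sigma$, so

$$
0\le A^{-1}\theta\le C,\qquad|\theta|_{-1}\le C. \tag{6.6}
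$$

Let $\zeta$ be smooth, with $0\le\zeta\le1$, equal to $1$ on $\operatorname{supp}\theta$, and supported within distance $2\varepsilon$ of $\Sigma$. Put $\sigma=\varepsilon^{1/q}$, so that $|\zeta|_0\le C\sigma$. The constants in this subsection do not depend on $\varepsilon$. Define

$$
\varphi=A^2\zeta+C_2\sigma\Phi,\qquad y_0(t)=\mathcal P(t)\varphi.
$$

Then $\varphi$ is smooth and positive on $\omega$.

Insert $AR(z)=1-zR(z)$ in (6.2). This gives $A^2\mathcal P(t)=c_\alpha t^{-1-\alpha}+\mathcal Q(t)$, where $c_\alpha>0$ and $\|A\mathcal Q(t)\|\le C$ for $t\ge\tau/2$. By (6.1), $|\mathcal Q(t)\zeta|\le C\sigma\Phi$. Also $\mathcal P(t)\Phi\ge c\Phi$ on $[\tau/2,\tau]$. For $C_2$ large, therefore,

$$
y_0(t)\ge c\,\zeta\ge0\qquad\text{for }\tau/2\le t\le\tau. \tag{6.7}
$$

Next, $\chi R(z)A^2\zeta=z^2\chi R(z)\zeta$. The function $R(z)\zeta$ solves $\Delta u=zu$ away from $\operatorname{supp}\zeta$, and $\chi=1$ near $\partial O$. Local elliptic regularity gives $|\chi R(z)\zeta|_k\le C_k(1+|z|)^{2k}\sigma$ for $k\ge0$. By (2.1),

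$$
|\chi y_0(t)|_k\le C_k\sigma\qquad\text{for }\operatorname{Re}t\ge\tau/2. \tag{6.8}
$$

### 6.4. Positive pulses

Choose a continuous function $0\le\pi_n\le1$, supported in $s_n+r_n[0,3\eta]$ and equal to $1$ on $s_n+r_n[\eta/2,2\eta]$. By Lemma B.2(i), there is a continuous $\tilde\pi_n$, supported in $s_n+r_n[2\eta,3\eta]$ and bounded by $24^{N_n}$, with the same moments of order less than $N_n$. Put

$$
f_n=e^{-5N_n}(\pi_n-\tilde\pi_n),\qquad g_n=f_n\theta.
$$

Then $|f_n|\le e^{-N_n}$, and $g_n$ is an $n$-block. For large $n$, uniformly in $\varepsilon$,

$$
|\mathcal P*g_n|\le Ce^{-N_n}\quad\text{pointwise}, \tag{6.9}
$$

$$
\mathcal P*g_n\ge2W^6\Phi\quad\text{on }I_n\times O, \tag{6.10}
$$

$$
|\mathcal P*g_n(t)|_{k+2}\le e^{-20N_n}|\theta|_k\quad\text{for }t\ge s_{n+1}. \tag{6.11}
$$

Indeed, (6.9) follows from Lemma B.3 and (6.6). For $t\in I_n$, the function $f_n$ is nonnegative before $t$ and equals $e^{-5N_n}$ on $[t-\eta r_n/2,t]$. Lemma B.3 then gives the lower bound $c\exp(-5N_n-Cr_n^{-\kappa})\Phi$, which implies (6.10) because $r_n^{-\kappa}=o(N_n)$. Finally, (6.11) is Lemma B.2(ii), since $6\eta=e^{-20}$.

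Take $n_0$ large, and choose $\varepsilon$ so that $\sigma=e^{-(C_1+20)N_{n_0}}$. Then $|\theta|_1\le e^{CN_n}$ for $n\ge n_0$, with $C$ independent of $n_0$. Define

$$
h=\mathcal H_{n_0}(\chi y_0)+\sum_{n\ge n_0}(g_n+g_n^*),\qquad Y=\chi y_0+\mathcal P*h,\qquad y=(1-\chi)y_0+Y.
$$

Thus $y=\mathcal P\varphi+\mathcal P*h$, and $y=Y$ on $\omega$. The source $h'=h-\sum_ng_n$ is supported in the windows.

Let $t\in J_n$ with $n\ge n_0$. We estimate the terms of $Y$ other than $\mathcal P*g_n$.

- By (6.3), (6.8) and Lemma 6.1, the term $\chi y_0+\mathcal P*\mathcal H_{n_0}(\chi y_0)$ is at most $W^{12}$ in $|\cdot|_1$.
- For $i<n$, the term $\mathcal P*(g_i+g_i^*)$ is at most $2^{-i}W^{12}$ in $|\cdot|_1$. After the time $\tau-b_i/2$, this follows from (6.5). Up to that time, it follows from (6.11) with $k=-1$, together with (6.6) and (6.3).
- The remaining terms vanish on $J_n$.

The same estimates bound $h'$. Hence

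$$
|Y-\mathcal P*g_n|_1\le2W^{12},\qquad |h'|_1\le2W^{12}\qquad\text{on }J_n. \tag{6.12}
$$

They also hold in every norm $|\cdot|_k$, with a constant depending on $k$ and $n_0$. Since $\mathcal P*g_n(s_n)=0$,

$$
\sup_{n>n_0}|Y(s_n)|_k/W(s_n)^{12}<\infty\qquad\text{for every }k. \tag{6.13}
$$

### 6.5. Prescribed values and the potential

We now modify $h$ so that $Y(s_{n+1})$ takes a prescribed value, for one very large $n$.

Let $M=M_n$ and $\delta=|I_n|/(M+1)$. Let $\beta_0$ be the tent function of height one on the first subinterval of $I_n$ of length $\delta$, and put

$$
\beta=\sum_{j=0}^M(-1)^{M-j}\binom Mj\beta_0(\cdot-j\delta).
$$

This function is supported in $I_n$, is bounded by $2^M$, and has $M$ vanishing moments. For $u\in\mathcal D$, we have $\mathcal P*(\beta u)(s_{n+1})=\Lambda(A)u$, where

$$
\Lambda(\lambda)=\int_0^\infty\Theta_\lambda(\rho)\,(e^{\rho\delta}-1)^M\int e^{-\rho(s_{n+1}-s)}\beta_0(s)\,ds\,d\rho.
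$$

Here $\Theta_\lambda>0$ is (6.2) with $A$ replaced by an eigenvalue $\lambda$. It satisfies $\Theta_\lambda(\rho)\ge c\rho^{-\alpha}\lambda^{-2}$ for $\rho\ge1$. Restricting the integral to $1\le\rho\delta\le2$ gives

$$
\Lambda(\lambda)\ge c\,\delta^\alpha e^{-2(M+1)/\eta}\lambda^{-2}=e^{-o(N_n)}\lambda^{-2}.
$$

By the spectral theorem and Sobolev embedding, $|\Lambda(A)^{-1}u|_k\le C_ke^{o(N_n)}|u|_{k+2+d}$.

Let $Y_*$ be either $0$ or $-W(s_{n+1})^{12}\Phi$, and consider the $n$-block

$$
g=\beta\,\Lambda(A)^{-1}\big(Y_*-Y(s_{n+1})\big).
$$

By (6.13), $\sup|g|_1\le e^{-11N_n}$ for large $n$. Add $g+g^*$ to $h$. This leaves $Y$ unchanged before $s_n$ and makes $Y(s_{n+1})=Y_*$. By (6.5), property (6.13) is preserved. By (6.3) and (6.5), the changes in $h'$ and $Y$ are $o(1)W^7$ in $|\cdot|_1$, uniformly in $t$, as $n\to\infty$.

Repeat this along a sequence $n_j\to\infty$, alternating the two values of $Y_*$. Choose $n_j>n_{j-1}+1$ so large that the $j$th change is at most $2^{-j}W^7$. The limit keeps all prescribed values, and (6.12) holds for it with $3W^7$ in place of $2W^{12}$.

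If $n_0$ is large, (6.1), (6.7), (6.9) and (6.10) now give, for all $n\ge n_0$,

$$
y\ge W^6\Phi\ \text{ on }I_n\times O,\qquad y\ge c>0\ \text{ on }J_n\times\operatorname{supp}\theta. \tag{6.14}
$$

These sets carry $h'$ and $g_n$, respectively. Define $\tilde V=h/y$ where $h\ne0$, and $\tilde V=0$ elsewhere. By (6.1) and (6.14), $\tilde V$ is continuous up to $\partial O$ for $t<\tau$, and

$$
|\tilde V|\le CW+Ce^{-N_n}\sup\theta\qquad\text{on }J_n\times O.
$$

Thus $\tilde V\in C([0,T]\times\overline O)$, and $y$ solves (2.3).

On $\omega$ we have $y=Y$. This function is positive on every window $I_n$ with $n\ge n_0$. At the times $s_{n_j+1}$, it alternately vanishes and equals a negative multiple of $\Phi$. In the latter case it stays negative on a time interval, because $Y/\Phi$ is continuous up to the boundary. Finally, $|Y|\le Ce^{-N_n}$ on $J_n$, which gives the infinite order of vanishing. This proves Theorem 3.2. $\square$

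## 7. Conclusions

For internal controls of time-fractional diffusion, with $\omega$ not dense and $\varphi|_\omega\neq0$, the degenerate times form a finite set for all bounded potentials exactly when $\alpha\ge2/3$. The following questions are not addressed here.

- For $\alpha<2/3$, we do not determine whether $Z$ can have positive measure.
- For the constraint $\mathsf U_\infty$, we exclude chattering, but we do not estimate the space-time measure of $\{p=0\}$.
- We do not treat running costs that depend on the state, or finiteness of $Z$ when $\varphi$ vanishes on $\omega$.

## References

1. E. G. Bajlekova, *Fractional evolution equations in Banach spaces*, Ph.D. thesis, Technische Universiteit Eindhoven, 2001.
2. A. Banerjee, N. Garofalo, Monotonicity of generalized frequencies and the strong unique continuation property for fractional parabolic equations, *Adv. Math.*, **336** (2018), 149–241.
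3. M. Bergounioux, L. Bourdin, Pontryagin maximum principle for general Caputo fractional optimal control problems with Bolza cost and terminal constraints, *ESAIM Control Optim. Calc. Var.*, **26** (2020), 35.
4. S. E. Chorfi, L. Maniar, M. Yamamoto, The backward problem for time fractional evolution equations, arXiv:2211.16493.
5. N. D. Cong, H. T. Tuan, Generation of nonlocal fractional dynamical systems by fractional differential equations, arXiv:1605.00087.
6. L. Hörmander, *The analysis of linear partial differential operators II*, Springer, 1983.
7. D. Jerison, C. E. Kenig, Unique continuation and absence of positive eigenvalues for Schrödinger operators, *Ann. of Math.*, **121** (1985), 463–494.
8. Y. Kian, Y. Liu, M. Yamamoto, Uniqueness of inverse source problems for general evolution equations, arXiv:2105.11987.
9. C.-L. Lin, G. Nakamura, Unique continuation property for anomalous slow diffusion equation, arXiv:1312.7639.
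10. Y. Oh, J. Moon, The infinite-dimensional Pontryagin maximum principle for optimal control problems of fractional evolution equations with endpoint state constraints, *AIMS Math.*, **9** (2024).
11. K. D. Phung, L. Wang, C. Zhang, Bang-bang property for time optimal control of semilinear heat equation, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, **31** (2014), 477–499.
12. K. Sakamoto, M. Yamamoto, Initial value/boundary value problems for fractional diffusion-wave equations and applications to some inverse problems, *J. Math. Anal. Appl.*, **382** (2011), 426–447.
13. E. T. Sawyer, Unique continuation for Schrödinger operators in dimension three or less, *Ann. Inst. Fourier*, **34** (1984), 189–200.
14. K. Schmüdgen, *The moment problem*, Springer, 2017.
15. M. I. Zelikin, V. F. Borisov, *Theory of chattering control*, Birkhäuser, 1994.
16. Q. S. Zhang, The boundary behavior of heat kernels of Dirichlet Laplacians, *J. Differential Equations*, **182** (2002), 416–430.

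## Appendix A. A Taylor estimate for fractional kernels

**Lemma A.1.** *Let $0<\vartheta<1$. Let $K$ be operator-valued and holomorphic on the right half-plane, with*

$$
\|K^{(j)}(b)\|\le j!\,(1+j)^{-\vartheta}b^{\vartheta-1-j}\qquad\text{for }0<b\le2,\ j\ge0.
$$

*Let $\gamma>0$ with $\operatorname{dist}(\gamma,\mathbb Z)\ge\epsilon>0$. Let $g$ be supported in $[\tau-1,\tau+1]$, with $|g(s)|\le|s-\tau|^{\gamma-\vartheta}$. Then, for $|t-\tau|\le1$,*

$$
\Big|\int_{-\infty}^tK(t-s)g(s)\,ds-\sum_{j<\gamma}\frac{(t-\tau)^j}{j!}\int_0^1K^{(j)}(b)g(\tau-b)\,db\Big|\le C\,\frac{\log(2+\gamma)}{(1+\gamma)^\vartheta}\,|t-\tau|^\gamma,
$$

*where $C$ depends only on $\vartheta$ and $\epsilon$.*

*Proof.* Put $a=|t-\tau|$. For $b>a$, the Taylor series of $K$ at $b$ converges at $b\pm a$. The left side is therefore at most

$$
\sum_{j>\gamma}\frac{a^j}{(1+j)^\vartheta}\int_a^\infty b^{\gamma-1-j}db+\sum_{j<\gamma}\frac{a^j}{(1+j)^\vartheta}\int_0^ab^{\gamma-1-j}db+\int_{-a}^a(a-s)^{\vartheta-1}|s|^{\gamma-\vartheta}ds.
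$$

The first two terms add up to $a^\gamma\sum_j(1+j)^{-\vartheta}|j-\gamma|^{-1}$. Splitting this sum at $\gamma/2$ and $2\gamma$ gives the stated bound. The last term is at most $Ca^\gamma(1+\gamma)^{-\vartheta}$, by the Beta integral. $\square$

## Appendix B. Technical lemmas for Section 6

We use the notation of Section 6.

**Lemma B.1.** *Let $0<\rho\le\min\{1,\tau\}$. To each $F$ admissible on $|t-\tau|<\rho$, one can associate linearly a source $u=\mathcal E_\rho F$, supported in $[\tau-\rho/2,\tau]$, such that*

$$
|u|_k+|F+\mathcal P*u|_k\le e^{C\rho^{-\nu}}W^{20}\sup|F|_{k+2}\quad\text{on }(\tau-\rho,\tau).
$$

*The constant $C$ is independent of $k$ and $\rho$.*

*Proof.* First let $G$ be holomorphic and bounded by $1$ on $|t-\tau|<\rho/2$, with values in a Banach space. We construct $u_1$, linear in $G$ and supported in $[\tau-\rho/16,\tau]$, such that

$$
|u_1|+|\mathrm I^\alpha u_1-G|\le e^{C\rho^{-\nu}}W^{20}\quad\text{on }(\tau-\rho/2,\tau). \tag{B.1}
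$$

Put $t=\tau-\rho\xi/16$ and write $G=\sum_jG_j\xi^j$, so that $|G_j|\le8^{-j}$. Write $(1-\xi)^{\alpha-1}=\sum_jc_j\xi^j$, where $c_j\ge c/(1+j)$. Then $B(\xi)=\Gamma(\alpha)\sum_jG_jc_j^{-1}\xi^j$ is bounded by $C$ for $|\xi|\le3$.

With $L=L_0\rho^{-\nu}$, define

$$
E(\xi)=\exp\big(-L(1-1/\xi)^\nu\big),\qquad H(\xi)=\frac1{2\pi i}\oint_{|z|=2}\frac{B(z)\,dz}{E(z)(z-\xi)}\quad(|\xi|<2).
$$

The function $E$ is holomorphic and nonzero off $[0,1]$, including at infinity. Put $L'=L\cos\pi\nu$, which is positive because $\nu<1/2$. Then $|E|\le\exp(-L'|1-1/\xi|^\nu)$.

By the Laurent decomposition, $B-EH=E\,(B/E-H)$ extends holomorphically to the complement of $[0,1]$ and vanishes at infinity. It is bounded, so it equals $\int_0^1\mu(s)(s-\xi)^{-1}ds$, where $2\pi i\mu$ is its jump across $[0,1]$. Since $|H|\le Ce^{2L}$ on $[0,1]$,

$$
|\mu(s)|\le Ce^{3L}\exp(-L's^{-\nu}). \tag{B.2}
$$

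If $G$ is real on the real axis, then $\mu$ is real. As $\xi\uparrow0$, the function $EH$ is flat. Hence $\int_0^1s^{-1-j}\mu(s)\,ds=\Gamma(\alpha)G_j/c_j$ for all $j\ge0$.

Set $u_1(\tau-\rho s/16)=(\rho s/16)^{-\alpha}\mu(s)$. For $0<\xi\le1$,

$$
\mathrm I^\alpha u_1(t)=\frac1{\Gamma(\alpha)}\int_\xi^1(s-\xi)^{\alpha-1}s^{-\alpha}\mu(s)\,ds,
$$

whose Taylor coefficients at $\xi=0$ are the $G_j$. For every half-integer $\gamma>0$, Lemma A.1 gives

$$
|\mathrm I^\alpha u_1-G|\le C\xi^\gamma\Big(1+\sup_{0<s\le1}s^{-\gamma}|\mu(s)|\Big).
$$

Let $\gamma^*=\nu L'\xi^{-\nu}$, which is at least $1$ for $L_0$ large. The function $s^{-\gamma^*}\exp(-L's^{-\nu})$ is maximal at $s=\xi$. Taking $\gamma\in(\gamma^*-1,\gamma^*]$, we obtain

$$
|\mathrm I^\alpha u_1-G|\le Ce^{4L}\xi^{-1}\exp(-L'\xi^{-\nu}).
$$

Choose $L_0$ so that $L'\xi^{-\nu}\ge21(\tau-t)^{-\nu}$. Together with (B.2), this gives (B.1) for $\xi\le1$. For $\xi>1$, we have $u_1=\mathrm I^\alpha u_1=0$, and (B.1) holds by the choice of $C$.

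Now let $t_0=\tau-\rho/2$ and $u_0=1_{[t_0,\tau]}AF$. Then

$$
\mathrm I^\alpha u_0(t)=\frac{(t-t_0)^\alpha}{\Gamma(\alpha)}\int_0^1(1-s)^{\alpha-1}AF\big(t_0+s(t-t_0)\big)\,ds,
$$

which extends holomorphically to $|t-\tau|<\rho/2$. Apply (B.1), in the norm $|\cdot|_{k+1}$, to $G=-F-\mathrm I^\alpha u_0$. The resulting $u_1$ does not depend on $k$. Put

$$
z=\mathrm I^\alpha(u_0+u_1),\qquad u=u_0+u_1+Az.
$$

Then $z=\mathcal P*u$. On $(t_0,\tau)$, we have $F+z=\mathrm I^\alpha u_1-G$ and $u=u_1+A(F+z)$, so (B.1) gives the estimate. Before $t_0$, it holds because $u=0$. $\square$

**Lemma B.2.** *(i) Let $I\subset J$ be intervals with $|I|\ge\lambda|J|$, and let $N\ge1$. To each bounded $g$ supported in $J$, one can associate linearly a continuous $\tilde g$, supported in $I$, with the same moments of order less than $N$ and with $\sup|\tilde g|\le(8/\lambda)^N\sup|g|$.*

*(ii) Let $g$ be supported in $[s,s+r]$, with vanishing moments of order less than $N$. If $4r\le D\le1$ and $\operatorname{Re}t\ge s+D$, then*

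$$
|\mathcal P*g(t)|_{k+2}\le CD^{-2}(2r/D)^N\sup|g|_k.
$$

*Proof.* (i) Normalize $I=[-1,1]$, and let $Q_j$ be the Chebyshev polynomials of the second kind. On $I$, put

$$
\tilde g(x)=\frac2\pi\sqrt{1-x^2}\,\sum_{j<N}Q_j(x)\int_JgQ_j.
$$

Orthogonality gives the moments. The bound follows from $\sqrt{1-x^2}\,|Q_j|\le1$ on $I$ and $|Q_j|\le(j+1)(4/\lambda)^j$ on $J$.

(ii) Expand $A^2\mathcal P$ about $t-s$, and use Cauchy's estimates on the disc of radius $D/2$. The terms of degree less than $N$ integrate to zero against $g$. $\square$

**Lemma B.3.** *The operators $\mathcal P(t)$, $t>0$, preserve positivity, and $\int_0^\infty\mathcal P(t)\,dt=A^{-1}$. If $\theta\ge0$ has integral one and is supported in a fixed compact subset of $O$, then*

$$
\int_0^r\mathcal P(t)\theta\,dt\ge c\exp(-Cr^{-\kappa})\,\Phi,\qquad0<r\le1.
$$

*Proof.* Let $S_\xi$ be the $\alpha$-stable subordinator, so that $\mathbb Ee^{-sS_\xi}=e^{-\xi s^\alpha}$. Comparing Laplace transforms gives

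$$
\mathcal P(t)\,dt=\int_0^\infty\mathbb P(S_\xi\in dt)\,e^{-\xi A}\,d\xi.
$$

This proves the first two assertions.

Let $j=\lceil r^{-\kappa}\rceil$ and $\xi\le r^\kappa$. The value of $\kappa$ gives $(\xi/j)^{1/\alpha}\le r/j$. By independence of increments and scaling,

$$
\mathbb P(S_\xi\le r)\ge\mathbb P(S_{\xi/j}\le r/j)^j\ge\mathbb P(S_1\le1)^j\ge e^{-Cr^{-\kappa}}.
$$

We also use the standard lower bound for the Dirichlet heat kernel, $e^{-\xi A}\theta\ge ce^{-C/\xi}\Phi$ for $0<\xi\le1$. It follows from Harnack chains and the boundary point lemma; see [16] for sharp estimates. Integrating over $r^\kappa/2\le\xi\le r^\kappa$ completes the proof. $\square$
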